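# Critical Wasserstein Radii for 0-1 Loss over Events of Bounded Boundary Density

Claude

*Autonomous unpublished manuscript*

Yang and Gao showed that, for a fixed regular event with positive boundary density, Wasserstein distributionally robust optimization (DRO) of order $p$ needs a radius of only $n^{-(p+1)/(2p)}$. We determine how far this rule extends when the event may depend on the sample and only its boundary density is bounded. For $p<\infty$ and bi-Lipschitz images of the uniform distribution on $[0,1]^d$, we give matching lower and upper bounds on the smallest valid radius. The rule survives exactly when $d=1$, where it even covers all Borel sets. In the plane it must be enlarged by the factor $(\log n)^{3(p+1)/(4p)}$. For $d\ge3$ the exponent changes, with a transition at $p=d-1$. For the uniform distribution with the maximum norm, we also find the limit law when $d=1$ and the exact constant when $p<d-1$.

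*Key words:* zero-one loss; distributionally robust optimization; radius selection; lower bounds; minimax matching

## 1. Introduction

Let $\mathbb P_n$ be the empirical distribution of $n$ i.i.d. samples from $\mathbb P$. In chance-constrained programming and uncertainty quantification, Wasserstein DRO assesses an event $E$ through

$$\min_{\mathbb Q:\,\mathcal W_p(\mathbb Q,\mathbb P_n)\le\rho}\mathbb Q(E).\tag{P}$$

We call the radius $\rho$ *valid* for $E$ if (P) is at most $\mathbb P(E)$.

Let $\mathfrak g(E)$ be the density of $\mathbb P$ at the inner boundary of $E$. For a fixed event satisfying a smoothness condition, Yang and Gao [20] proved that (P) lies below $\mathbb P_n(E)$ by approximately $(p+1)^{\frac1{p+1}}(\mathfrak g(E)\rho)^{\frac p{p+1}}$. When $\mathfrak g(E)>0$, this gives the rule $\rho\asymp n^{-\frac{p+1}{2p}}$. They left open the case of decision-dependent events, and the concentration inequalities needed to choose the constant.

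Their regularizer sees the event only through $\mathfrak g(E)$. We therefore ask for the smallest radius $\rho_p^*(S)$ that is valid simultaneously for all events with $\mathfrak g(E)\le S$.

**Theorem (Informal).** *Let $\mathbb P$ be a $K$-bi-Lipschitz image of the uniform distribution on $[0,1]^d$. Fix $p\in[1,\infty)$ and $S\in[K,\infty)$. Then, in probability,*

$$\rho_p^*(S)\asymp\begin{cases}
n^{-\frac{p+1}{2p}},& d=1,\\
S^{1/p}\big((\log n)^{3/2}/n\big)^{\frac{p+1}{2p}},& d=2,\\
S^{1/p}\big(\log n/n\big)^{\frac{p+1}{dp}},& d\ge3,\ p\ge d-1,\\
(S/n)^{\frac1{d-1}},& d\ge3,\ p<d-1.
\end{cases}$$

The formal statements allow $S$ to grow with $n$ or to be infinite. They have two main consequences.

(I) For fixed $S$, the rule of [20] holds uniformly if and only if $d=1$. A radius of order $n^{-1/2}$ suffices if and only if $d\le2$, or $d=3$ and $p<2$.

(II) For $d\le2$, a ball can be valid for every Borel set without containing $\mathbb P$. When $p=1$, validity requires radii of order $1/n$ on the line and $1/\sqrt n$ in the plane. Containment requires $1/\sqrt n$ and $\sqrt{\log n/n}$, respectively.

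Our main lower bound assembles an event from many local obstructions to matching the sample with $\mathbb P$. The upper bound for $d\ge2$ charges the cost of a partial matching to the boundary of the event. For $d=1$ we prove a one-sided version of the expansion in [20] that has no remainder.

### 1.1. Related Literature

The standard guarantee for arbitrary events chooses a ball that contains $\mathbb P$ [13]. Root-$n$ guarantees for classes of Lipschitz or smooth losses are given in [8]. Calibrating the radius by a Wasserstein projection is due to [3]. Si et al. [17] found the $1/n$ scale, and the role of the boundary density, for such projections with a fixed classifier. The works [17, 20] are the closest to ours, and both fix the event. Perimeter also acts as a regularizer in adversarial training [4, 14], where the focus is on the minimizers. To our knowledge, the order of $\rho_p^*(S)$ has not been determined before.

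We use the minimax matching theorems of Leighton and Shor [11] and Shor and Yukich [16] as inputs. The comparison of discrepancy with perimeter through Hall's theorem comes from [11]. The block scale in our planar argument parallels the correlation length studied in [7]. On the line, our statistics are variants of the higher-order Kuiper metrics of [6], and we control them by reflection in a strip, a device related to truncated variation [12].

Section 2 defines the critical radius. Sections 3 and 4 treat $d=1$ and $d\ge2$. Section 5 gives applications, and Section 6 concludes. Cited results are stated in Appendix A, and proofs are in Appendices EC.1–EC.3.

## 2. Critical Radius and Worst-case Distribution

Throughout, $p\in[1,\infty)$, and all distributions live on a subset $\mathcal Z$ of a finite-dimensional normed space.

**Assumption 1.** *There are $K\ge1$ and a bijection $\Phi:[0,1]^d\to\mathcal Z$ such that*
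$$K^{-1}\|x-y\|_\infty\le\|\Phi(x)-\Phi(y)\|\le K\|x-y\|_\infty\quad\text{for all }x,y,$$
*and $\mathbb P$ is the image of the uniform distribution under $\Phi$.*

This covers every positive Lipschitz density on the cube, in any norm, by the Knothe–Rosenblatt map. The *standard model* is the uniform distribution on $([0,1]^d,\|\cdot\|_\infty)$.

An *event* is a relatively open set $E\subsetneq\mathcal Z$. Let $\mathsf d_{E^c}$ be the distance to $\mathcal Z\setminus E$, and define
$$E_t=\{z:\mathsf d_{E^c}(z)>t\},\qquad \mathfrak g(E)=\liminf_{t\downarrow0}\frac{\mathbb P(E\setminus E_t)}t.$$
When the limit exists, this is the quantity $\mathfrak g(0)$ of [20]. Set
$$r_p(E)=\inf\{\mathcal W_p(\mathbb Q,\mathbb P_n):\mathbb Q(E)\le\mathbb P(E)\},\qquad \rho_p^*(S)=\sup_{E:\,\mathfrak g(E)\le S}r_p(E).$$
Both are 1-Lipschitz functions of $\mathbb P_n$ in $\mathcal W_p$, and hence measurable.

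The next lemma restates the greedy structure of the worst-case distribution [5, 9, 20].

**Lemma 1.** *The infimum defining $r_p(E)$ is attained by a finitely supported distribution, and*
$$r_p(E)^p=\int_0^\infty pt^{p-1}\big(\mathbb P_n(E_t)-\mathbb P(E)\big)_+\,dt.\tag{1}$$

*Proof.* If $\mathbb Q(E)\le\mathbb P(E)$, every plan from $\mathbb P_n$ to $\mathbb Q$ sends mass at least $(\mathbb P_n(E_t)-\mathbb P(E))_+$ from $E_t$ to $E^c$. This mass travels farther than $t$. To get equality for all $t$, keep in place the mass $\min\{\mathbb P(E),\mathbb P_n(E)\}$ lying deepest in $E$, and send the remaining mass in $E$ to nearest points of $E^c$. □

Thus $\rho$ is valid for $E$ exactly when $\rho\ge r_p(E)$. Any $\rho>\rho_p^*(\infty)$ is valid for every Borel set $B$, with an infimum in (P). To see this, apply Lemma 1 to $\operatorname{int}B$ and move the atoms in $B\setminus\operatorname{int}B$ slightly into $B^c$.

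The map $\Phi$ changes both $r_p$ and $\mathfrak g$ by a factor of at most $K$. Writing $\rho_p^\circ$ for the critical radius in the standard model, we obtain
$$K^{-1}\rho_p^\circ(S/K)\le\rho_p^*(S)\le K\rho_p^\circ(KS).\tag{2}$$
It therefore suffices to prove our results in the standard model.

## 3. Critical Radius when the Data are One-dimensional

Let $\mathcal F_k$ consist of the subsets of $[0,1]$ whose indicator changes value at most $k$ times. In the standard model, put
$$D_k=\sup_{F\in\mathcal F_k}(\mathbb P_n-\mathbb P)(F).$$

**Proposition 1.** *In the standard model with $d=1$, for every sample and every $S\in[1,\infty]$,*
$$\rho_p^*(S)^p\le\sup_{k\in\mathbb N,\ 1\le k\le S}\frac{D_k^{p+1}}{(p+1)k^p}.$$

The $k$-th term is the value of $\rho^p$ at which the regularizer of [20], with boundary density $k$, equals $D_k$. No remainder appears, however short the components of the event are.

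Let $\beta$ be a standard Brownian bridge. Write $\beta(F)$ for the sum of its increments over the components of $F$, and let $V_k=\sup_{F\in\mathcal F_k}\beta(F)$.

**Theorem 1.** *Let $d=1$.*

(I) *Suppose Assumption 1 holds. Let $\delta\in(0,1)$ and $a_\delta=2.1+\sqrt{\frac12\log(2/\delta)}$. For every $n$, with probability at least $1-\delta$, for all $p$,*
$$\rho_p^*(\infty)\le K(p+1)^{-1/p}\big(a_\delta/\sqrt n\big)^{\frac{p+1}p}.$$

(II) *In the standard model, for fixed $p$ and $S\in[1,\infty]$,*
$$n^{\frac{p+1}2}\rho_p^*(S)^p\ \Rightarrow\ \Lambda_{p,S}:=\sup_{1\le k\le S}\frac{V_k^{p+1}}{(p+1)k^p},$$
*and $0<\Lambda_{p,S}<\infty$ almost surely.*

(III) *Almost surely $\Lambda_{1,\infty}\ge\frac12$. Hence, in the standard model with $p=1$ and $\rho_0<\frac12$, the probability that $\rho_0/n$ is valid for all events tends to zero.*

Since $V_1\ge\beta(1/2)$, which is normal with variance $1/4$, the constant $a_\delta$ is optimal up to a factor $1+o(1)$ as $\delta\to0$. To this order, covering all events costs no more than covering $[0,1/2)$ alone. The proofs are in Appendix EC.1.

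## 4. Critical Radius when the Data are Multi-dimensional

Let $d\ge2$, and define
$$\kappa=\begin{cases}3/4,&d=2,\\1/d,&d\ge3,\end{cases}\qquad\sigma=\min\{1,Sn^{-1/d}\},\qquad\ell=\max\{\log(e/\sigma),\ \min(p,\log n)\}.$$
We begin with an event that memorizes the sample.

**Example 1.** In the standard model, let $S\le n^{1/d}$. Let $E$ be the union of the open balls of radius
$$h=\tfrac12\big(S/(2dn)\big)^{1/(d-1)}$$
around the sample points. Then $\mathfrak g(E)\le2dn(2h)^{d-1}=S$ and $\mathbb P(E)\le n(2h)^d\le\sigma/(2d)$. Also $\mathbb P_n(E_t)=1$ for $t<h$. By (1),
$$\rho_p^*(S)\ge\big(1-\sigma/(2d)\big)^{1/p}h.\tag{3}$$
♣

For fixed $S$ and $p$, this example has the optimal order exactly when $p<d-1$.

### 4.1. High Wasserstein Order ($p\ge d-1$)

This case includes every $p$ in the plane.

**Theorem 2.** *Suppose Assumption 1 holds with $d\ge2$. There are positive constants $c,C,n_0$, depending only on $(d,K)$, with the following property. For $n\ge n_0$, with probability at least $1-C/n$, simultaneously for all $p\in[d-1,\infty)$ and $S\in[K,\infty]$,*
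$$c\,n^{-1/d}\sigma^{1/p}\ell^{\kappa(p+1)/p}\le\rho_p^*(S)\le C\,n^{-1/d}\sigma^{1/p}\ell^{\kappa(p+1)/p}.$$

The relevant length is $\tau=n^{-1/d}\ell^\kappa$. For fixed $S$ and $p$, we construct an event whose empirical excess is of order $S\tau$ and lies at depth of order $\tau$. Removing this excess costs order $S\tau^{p+1}$. The upper bound shows that no event costs more. The two bounds are proved in Appendices EC.3 and EC.2, respectively.

In the plane, the logarithm is already forced by monotone events.

**Example 2.** In the standard model with $d=2$, let $D=cn^{-1/2}(\log n)^{3/4}$ with $c$ small. By Lemma 2(II) and McDiarmid's inequality, with probability tending to one there is a closed upper or lower set $F$ with $(\mathbb P_n-\mathbb P)(F)\ge D$. Let $E$ be its open $D/4$-neighborhood, which is also monotone. Enlarging a monotone set by $t$ adds area at most $2t$, namely at most $t$ in each coordinate direction. Hence $\mathfrak g(E)\le2$ and $\mathbb P(E\setminus F)\le D/2$, and (1) gives $r_p(E)^p\ge(D/4)^pD/2$. ♣

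### 4.2. Low Wasserstein Order ($p<d-1$)

**Theorem 3.** *Let $d\ge3$ and $1\le p<d-1$.*

(I) *Under Assumption 1, there are positive constants $c,C,n_0$, depending only on $(d,K,p)$, such that for $n\ge n_0$, with probability at least $1-C/n$, for all $S\in[K,\infty]$,*
$$c\,n^{-1/d}\sigma^{1/(d-1)}\le\rho_p^*(S)\le C\,n^{-1/d}\sigma^{1/(d-1)}.$$

(II) *In the standard model, if $1\le S_n=o(n^{1/d})$, then*
$$\frac{\rho_p^*(S_n)}{\frac12\big(S_n/(2dn)\big)^{1/(d-1)}}\to1\quad\text{in probability}.$$

The transition has a geometric explanation. A ball of radius $h$ around a sample point uses boundary of order $h^{d-1}$ and creates transport cost $h^p/n$. Dividing the boundary among many small balls is profitable precisely when $p<d-1$. The proof is in Appendix EC.2.

Assumption 1 cannot simply be dropped from Theorem 2.

**Example 3.** Let $\mathbb P$ be standard Gaussian on the Euclidean plane, with density $f$, and let $\epsilon=n^{-1/3}$. The ring $\{\epsilon\le f\le2\epsilon\}$ has probability $2\pi\epsilon$ for large $n$. With probability tending to one, it contains between $\pi n\epsilon$ and $4\pi n\epsilon$ sample points. Let $E$ be the union of the open discs of radius $h=\epsilon/(24\pi^2)$ around them. For large $n$ we have $f\le3\epsilon$ on $E$, so $\mathfrak g(E)\le1$ and $\mathbb P(E)\le\epsilon$. Lemma 1 still applies and gives $\rho_p^*(1)\ge h\epsilon^{1/p}$. This has order $n^{-(p+1)/(3p)}$, polynomially larger than in Theorem 2. ♣

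Table 1 collects the rates.

**Table 1.** Order of $\rho_p^*(S)$ under Assumption 1, for fixed $p$

| | Fixed $S\in[K,\infty)$ | $S=\infty$ |
|---|---|---|
| $d=1$ | $n^{-\frac{p+1}{2p}}$ | $n^{-\frac{p+1}{2p}}$ |
| $d=2$ | $n^{-\frac{p+1}{2p}}(\log n)^{\frac{3(p+1)}{4p}}$ | $n^{-1/2}$ |
| $d\ge3$, $p\ge d-1$ | $(\log n/n)^{\frac{p+1}{dp}}$ | $n^{-1/d}$ |
| $d\ge3$, $p<d-1$ | $n^{-\frac1{d-1}}$ | $n^{-1/d}$ |

## 5. Applications

### 5.1. Chance Constraints and Regularization

Suppose each decision $\theta$ has a safe event $E(\theta)$ with boundary density at most $S$. If $\rho\ge\rho_p^*(S)$, then at every risk level, a decision that satisfies the robust chance constraint also satisfies the true one. If $\rho<\rho_p^*(S)$, this implication fails for some such event and some risk level.

Validity also says that $\mathbb P_n(E)-\mathbb P(E)$ is at most the Wasserstein regularizer, that is, $\mathbb P_n(E)$ minus (P). Our upper bounds are therefore concentration inequalities of the kind requested in [20, Sections 5.2 and 6]. They hold simultaneously in $S$. For an event chosen after seeing the data, one may use the radius corresponding to $S=\max\{K,\mathfrak g(E)\}$.

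### 5.2. Radius Selection for Arbitrary Events

**Corollary 1.** *Under Assumption 1 with $d\ge2$, for $n\ge n_0$ and with probability at least $1-C/n$,*
$$\rho_p^*(\infty)\asymp n^{-1/d}\min(p,\log n)^\kappa\qquad\text{for all }p\in[1,\infty).$$
*All constants depend only on $(d,K)$.*

*Proof.* For $p\ge d-1$, use Theorem 2 with $\sigma=1$ and note that $1\le\ell^{1/p}\le p^{1/p}\le2$. For $p<d-1$, use (2), (3) and $\rho_p^*\le\rho_{d-1}^*$. □

In the plane, $\mathcal W_1(\mathbb P_n,\mathbb P)\ge c\sqrt{\log n/n}$ with probability tending to one [1]. So for fixed $p$, the containment rule overstates the radius needed for all Borel sets by a factor of order at least $\sqrt{\log n}$. On the line, $\mathcal W_1(\mathbb P_n,\mathbb P)$ has order $n^{-1/2}$, and Theorem 1 shows that the factor is of order at least $n^{1/(2p)}$.

## 6. Concluding Remarks

Under Assumption 1, we have determined the cost of making the rule of [20] uniform over events of bounded boundary density. The events in our lower bounds depend on the sample, so they do not contradict the fixed-event results. We have not identified the leading constant in Theorem 2, and our lower bounds do not prescribe the risk level. Example 3 shows that unbounded distributions can have different exponents, which remain to be determined.

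## Appendix A: Results from the Literature

We use McDiarmid's inequality: if changing one sample point changes $Y$ by at most $b$, then each one-sided deviation of $Y$ from its mean exceeds $x$ with probability at most $\exp(-2x^2/(nb^2))$. We also use the following results.

**Lemma 2.**

(I) *Consider the standard model with $d\ge2$, and let $\varepsilon_m=m^{-1/d}(\log m)^\kappa$. There are $c_0,C_0>0$ such that, for all large $m$,*
$$\Pr\{\mathcal W_\infty(\mathbb P_m,\mathbb P)>C_0\varepsilon_m\}\le C_0/m,\qquad\Pr\{\mathcal W_\infty(\mathbb P_m,\mathbb P)>c_0\varepsilon_m\}\ge c_0.$$

(II) *In the standard model with $d=2$, $\mathbb E\sup_F|(\mathbb P_m-\mathbb P)(F)|\ge c_0\varepsilon_m$ for large $m$, where $F$ ranges over coordinatewise upper sets.*

(III) *Let $\mu,\nu$ be finite measures of equal mass on a compact metric space. If no coupling moves all mass by at most $t$, then $\mu(H)>\nu(H^t)$ for some closed set $H$, where $H^t$ is its closed $t$-neighborhood.*

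(IV) *Let $R\subset\mathbb R^d$, $d\ge2$, be a box whose side lengths differ by a factor of at most 3. Let $\operatorname{Per}(E;R)$ be the perimeter of $E$ in the interior of $R$. Then*
$$\min\{|R\cap E|,|R\setminus E|\}^{(d-1)/d}\le C_d\operatorname{Per}(E;R).$$

(V) *Let $\mathrm{TV}^c(f)=\sup\sum_i(|f(t_i)-f(t_{i-1})|-c)_+$, with the supremum over partitions of $[0,1]$. For Brownian motion $B$, almost surely $c\,\mathrm{TV}^c(B)\to1$ as $c\downarrow0$.*

Part (I) is due to [11, 16]; see [10, Theorem 1.1] for this form of the upper bound. The lower bounds are stated for evenly spread grids, which are within $O(m^{-1/d})$ of $\mathbb P$ in $\mathcal W_\infty$. The planar lower bound is given for every $m$ in expectation in [19, Chapter 4], which suffices in view of the upper bound.

Part (II) is the desymmetrized form of Shor's lower bound for up-right matching [15]. Part (III) is the Hall–Strassen theorem [18], part (IV) is the relative isoperimetric inequality [2], and part (V) is from [12]. Part (V) also holds for $\beta(t)=B(t)-tB(1)$, because the linear term changes $\mathrm{TV}^c$ by at most $|B(1)|$.

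# Supplementary Materials

## Appendix EC.1: Proofs for Section 3

### EC.1.1. Proof of Proposition 1

The function $t\mapsto\mathbb P_n(E_t)$ is nonincreasing. By (1), there is therefore $\tau\ge0$ such that $r_p(E)^p=\sum_IJ_I$, where $I$ ranges over the components of $E$ and
$$J_I=\int_0^\tau pt^{p-1}\big(\mathbb P_n(I_t)-\mathbb P(I)\big)\,dt.$$
Let $j_I\in\{1,2\}$ be the number of boundary points of $I$ relative to $[0,1]$. Then $\mathfrak g(E)=\sum_Ij_I$.

Write $|I|=j_Iw$, $m=\min(w,\tau)$ and $D_I=\sup_{0\le t<w}(\mathbb P_n-\mathbb P)(I_t)$. The difference $\mathbb P_n(I_t)-\mathbb P(I)$ is at most $D_I-j_It$ for $t<w$, and it equals $-j_Iw$ for $t\ge w$. Therefore
$$J_I\le m^pD_I-\frac{j_Ip}{p+1}m^{p+1}-j_Im(\tau^p-m^p)\le m^p\Big(D_I-\frac{j_Ip\tau}{p+1}\Big),$$
where the second inequality uses $\tau^p-m^p\ge pm^{p-1}(\tau-m)$.

The last bracket is positive for only finitely many components, since each of them contains a sample point. If there are none, then $r_p(E)=0$. Otherwise let $k\le S$ be the sum of their $j_I$. Their $D_I$ sum to at most $D_k$, so
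$$r_p(E)^p\le\tau^p\Big(D_k-\frac{kp\tau}{p+1}\Big)\le\frac{D_k^{p+1}}{(p+1)k^p}.\qquad\square$$

### EC.1.2. Proof of Theorem 1

Write $\beta_n(x)=\sqrt n(\mathbb P_n[0,x]-x)$ and $V_{n,k}=\sqrt nD_k$.

**Lemma EC.1.** *For all $n,k\ge1$ and $x>0$, $\Pr\{V_{n,k}>\sqrt k+1.1+x\}\le e^{-2x^2}$.*

*Proof.* Let $c=1/(2\sqrt k)$, and reflect $\beta_n$ in $[-c,c]$ as follows. Start at $Y(0)=0$. Between sample points, $Y$ decreases at speed $\sqrt n$ until it reaches $-c$, where it stays. At a sample point, set $Y=\min(Y_-+n^{-1/2},c)$, where $Y_-$ is the left limit.

Then $\beta_n=Y+U-W$, where $U$ and $W$ are nondecreasing and start at zero. The process $U$ grows only by jumps after which $Y=c$. The process $W$ is continuous and grows only when $Y=-c$.

Between jumps, $d(Y^2)=2Y\,d\beta_n-2c\,dW$. At a jump, squaring $Y+\Delta U=Y_-+n^{-1/2}$ gives
$$\Delta(Y^2)\le2Y_-\Delta\beta_n+1/n-2c\,\Delta U.$$
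Summing and using $Y(1)^2\ge0$ yields
$$2c\big(U(1)+W(1)\big)\le1+2\int_0^1Y_-\,d\beta_n.$$

For $F\in\mathcal F_k$, the function $\chi=2\cdot\mathbf 1_F-1$ changes sign at most $k$ times, so $\int\chi\,dY\le(2k+1)c$. Since $\int\chi\,d\beta_n=2\sqrt n(\mathbb P_n-\mathbb P)(F)$, we obtain
$$V_{n,k}\le\Big(k+\frac12\Big)c+\frac1{4c}+\frac1{2c}\int_0^1Y_-\,d\beta_n.$$

The counting process $n\mathbb P_n[0,x]$ has intensity $n\mathbb P_n[x,1]/(1-x)$. Hence $\beta_n(x)+\int_0^x\beta_n(y)(1-y)^{-1}dy$ is a martingale of integrable variation. The process $Y_-$ is predictable and bounded by $c$, so
$$\mathbb E\int_0^1Y_-\,d\beta_n\le c\int_0^1\frac{\mathbb E|\beta_n(y)|}{1-y}\,dy\le c\int_0^1\sqrt{\frac y{1-y}}\,dy=\frac{c\pi}2.$$
Thus $\mathbb EV_{n,k}\le\sqrt k+(1+\pi)/4<\sqrt k+1.1$. McDiarmid's inequality with $b=n^{-1/2}$ completes the proof. □

*Proof of Theorem 1.* (I) Take $x=\sqrt{(k/2)\log(2/\delta)}$ in Lemma EC.1. The failure probabilities sum to $\sum_{k\ge1}(\delta/2)^k\le\delta$. Outside these failures, $V_{n,k}\le a_\delta\sqrt k$ for all $k$. Now apply Proposition 1, the bound $k^{(1-p)/2}\le1$, and (2).

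(III) Let $\Gamma=\sup_kV_k/\sqrt k$. In any partition, the $j$ increments of $\beta$ that exceed $c$ contribute at most
$$\Gamma\sqrt{2j}-cj\le\Gamma^2/(2c)$$
to the sum defining $\mathrm{TV}^c$. Taking complements gives the same bound for the increments below $-c$. Hence $c\,\mathrm{TV}^c(\beta)\le\Gamma^2$, and Lemma 2(V) gives $\Lambda_{1,\infty}=\Gamma^2/2\ge1/2$. The second assertion follows from this and (II).

(II) By Donsker's theorem and Skorokhod's representation, we may assume that $\|\beta_n-\beta\|_\infty\to0$ almost surely. Then $V_{n,k}\to V_k$ for each $k$.

For an event with $1\le\mathfrak g(E)=k<\infty$ and any $t>0$,
$$\sqrt n\big(\mathbb P_n(E_{t/\sqrt n})-\mathbb P(E)\big)\to\beta(E)-kt.$$
Fatou's lemma in (1) gives
$$\liminf_n n^{\frac{p+1}2}r_p(E)^p\ge\frac{\beta(E)_+^{p+1}}{(p+1)k^p}.$$
This holds pathwise for all such $E$. Taking the supremum gives $\liminf_n n^{(p+1)/2}\rho_p^*(S)^p\ge\Lambda_{p,S}>0$. For finite $S$, Proposition 1 gives the matching upper limit.

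Now let $S=\infty$ and $\epsilon>0$. By Lemma EC.1, for all large $k_0$ and every $n$, with probability at least $1-\epsilon$ we have $V_{n,k}\le(1+\epsilon)\sqrt k$ for all $k>k_0$. The same then holds for the $V_k$, so $\Lambda_{p,\infty}$ is almost surely finite.

On this event, the rescaled terms with $k>k_0$ in Proposition 1 are at most $(1+\epsilon)^{p+1}k_0^{(1-p)/2}/(p+1)$. For $p>1$ this is arbitrarily small. For $p=1$ it is at most $(1+\epsilon)^2\Lambda_{1,\infty}$, since $\Lambda_{1,\infty}\ge1/2$. The terms with $k\le k_0$ converge, which proves (II). □

## Appendix EC.2: Upper Bounds for Section 4

We work in the standard model with $S\ge1$ and $n$ large. This suffices by (2), since multiplying or dividing $S$ by $K$ changes $\sigma$ and $\ell$ by bounded factors. Constants depend only on $d$ unless stated otherwise.

Dilate the cube to $\Omega=[0,L]^d$, where $L=n^{1/d}$. Let $X_i$ be the dilated sample points and $\mu=\sum_i\delta_{X_i}$. Write $|\cdot|$ for volume, $B(x,r)$ for an open ball, and $\mathsf d=\mathsf d_{E^c}$. Define
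$$H_p(E)=\int_0^\infty pt^{p-1}(\mu(E_t)-|E|)_+\,dt,\qquad M(E)=\liminf_{t\downarrow0}\frac{|E\setminus E_t|}t.$$
Then
$$nL^p\rho_p^*(S)^p=\sup\{H_p(E):M(E)\le nS/L\}.\tag{EC.1}$$

The functions $\min(1,\mathsf d/t)$ converge to $\mathbf 1_E$ in $L^1(\Omega)$ and have total variation at most $|E\setminus E_t|/t$. By lower semicontinuity, $\operatorname{Per}(E;\Omega)\le M(E)$.

We repeatedly use that, for $0<b\le a$, a cube of side $a$ can be divided into congruent cubes with side in $[b,2b]$.

### EC.2.1. Preparatory Results

A *partial coupling of range $t$* is a measure $\gamma$ on $\{(x,y)\in\Omega^2:\|x-y\|_\infty\le t\}$ whose marginals are at most $\mu$ and Lebesgue measure, respectively. Let $u(t)$ be $n$ minus the largest mass of such a measure. The maximum exists by weak compactness.

**Lemma EC.2.** *With probability at least $1-C/n$, we have $u(C_0(\log n)^\kappa)=0$ and*
$$u(t)\le Cn\exp(-ct^{1/\kappa})\qquad\text{for all }t\ge0.$$

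*Proof.* The first assertion is Lemma 2(I).

Let $j$ be an integer with $j_0\le j\le\frac12\log L$, where $j_0$ is a large constant. Divide $\Omega$ into blocks with side in $[e^j,2e^j]$ and volume $v$. The number $N$ of points in a block has mean $v$ and variance at most $v$. Given $N$, these points are i.i.d. uniform in the block.

By Chebyshev's inequality and Lemma 2(I), with probability at least $1-C/v$ they can be coupled to $N/v$ times Lebesgue measure on the block, with range $C_1j^\kappa$. Multiplying this coupling by $\min(1,v/N)$ leaves mass $(N-v)_+$ unmatched. In the exceptional case, leave all $N$ points unmatched.

By Cauchy–Schwarz, the expected unmatched mass per block is at most $C\sqrt v$. Hence
$$\mathbb Eu(C_1j^\kappa)\le Cn/\sqrt v\le Cne^{-j}.$$
Moving one sample point changes $u(t)$ by at most 1, and $\sqrt{n\log n}\le ne^{-j}$. McDiarmid's inequality gives $u(C_1j^\kappa)\le Cne^{-j}$ except with probability $n^{-2}$.

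Take a union bound over $j$. Since $u\le n$ is nonincreasing and vanishes beyond $C_0(\log n)^\kappa$, the claim follows after adjusting $c$ and $C$. □

**Lemma EC.3.** *Let $\gamma$ be a partial coupling of range $\tau\in[2,L]$, let $E$ be an event, and put*
$$T=\int_{\{x\in E,\ y\notin E\}}\mathsf d(x)^p\,d\gamma.$$

(I) *If $p\ge d-1$, then $T\le C\tau^{p+1}M(E)$.*

(II) *For $\zeta\in(0,\frac12]$, let $I_\zeta=\{i:|E\cap B(X_i,2)|<\zeta\}$. For every $p$,*
$$T\le C\zeta^{-1}\tau^{p+d}M(E)+\sum_{i\in I_\zeta}\mathsf d(X_i)^p.$$

*Proof.* Divide $\Omega$ into cubes $Q$ with side in $[\tau,2\tau]$. Let $Q^*$ be the box formed by $Q$ and all cubes touching it, and let $a_Q=\operatorname{Per}(E;Q^*)$. Then $\sum_Qa_Q\le3^dM(E)$.

Let $T_Q$ be the part of $T$ with $x\in Q$. For the pairs counted there, $y\in Q^*$ and $\mathsf d(x)\le\tau$. In particular, their total mass is at most $(6\tau)^d$.

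Suppose first that $E$ fills at least half of $Q^*$. By Lemma 2(IV),
$$T_Q\le\tau^p|Q^*\setminus E|\le\tau^p|Q^*|^{1/d}\,Ca_Q\le C\tau^{p+1}a_Q.$$
This suffices for both parts.

Suppose next that $E$ fills less than half of $Q^*$. Then $|E\cap Q^*|^{(d-1)/d}\le Ca_Q$. For $x\in Q$ with $\mathsf d(x)\le\tau$, the set $B(x,\mathsf d(x))\cap Q$ lies in $E$ and has volume at least $\mathsf d(x)^d$. Thus $\mathsf d(x)^{d-1}\le Ca_Q$. If $p\ge d-1$, this gives
$$T_Q\le(6\tau)^d\,\tau^{p-d+1}\,Ca_Q,$$
which proves (I).

For (II), split this second case again. If $|E\cap Q^*|\ge\zeta$, then $a_Q\ge c\zeta$, so $T_Q\le C\zeta^{-1}\tau^{p+d}a_Q$. Otherwise every sample point of $Q$ has its index in $I_\zeta$, and $T_Q\le\sum_{X_i\in Q}\mathsf d(X_i)^p$. □

### EC.2.2. Proof of the Upper Bound in Theorem 2

Assume the conclusions of Lemma EC.2. Let $\tau=A_0\ell^\kappa$, where the constant $A_0\ge\max(2,C_0)$ is so large that
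$$u(\tau z)\le Cne^{-2\ell z}\qquad\text{for all }z\ge1.$$
Since $\ell\le1+\log n$, we have $\tau\le L$ for large $n$.

If $\gamma$ is an optimal partial coupling of range $s$, then
$$\mu(E_t)-|E|\le u(s)+\gamma\{x\in E_t,\ y\notin E\},$$
and the last term vanishes when $s=t$. Use $s=\tau$ for $t\le\tau$ and $s=t$ for $t>\tau$. With $T$ as in Lemma EC.3, this gives
$$H_p(E)\le\tau^pu(\tau)+\int_\tau^\infty pt^{p-1}u(t)\,dt+T.$$

If $p>\ell$, then $\ell\ge\log n$, and the first two terms vanish. If $p\le\ell$, then
$$\int_1^\infty pz^{p-1}e^{-2\ell z}\,dz\le\int_1^\infty\ell e^{-\ell z}\,dz=e^{-\ell}\le\sigma.$$
So for every $p\ge1$,
$$H_p(E)\le Cn\sigma\tau^p+T.\tag{EC.2}$$

If $S\ge L$, then $\sigma=1$ and trivially $T\le n\tau^p$. If $S<L$, then $M(E)\le n\sigma$, and Lemma EC.3(I) applies for $p\ge d-1$. In both cases $H_p(E)\le Cn\sigma\tau^{p+1}$. Taking $p$-th roots in (EC.1) gives the upper bound, with a constant independent of $p$. □

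### EC.2.3. Proof of Theorem 3

The lower bounds in both parts follow from (3), applied with $\min(S,L)$ in place of $S$. For the upper bounds, assume the conclusions of Lemma EC.2 and let constants depend on $p$. The case $S\ge L$ follows from (EC.2) and $T\le n\tau^p$, since then $\ell\le d$. So let $M(E)\le n\sigma$. Put $\theta=p/(d-1)<1$ and $\mathsf d_i=\mathsf d(X_i)$.

(I) Divide $\Omega$ into cells with side in $[1,2]$. Let $R_i$ be the cell containing $X_i$, and let $N_i=\mu(R_i)$. A partial coupling of range $t$ matches mass at most $(2+2t)^d$ from any one cell. Hence
$$\#\{i:N_i\ge2(2+2t)^d\}\le2u(t),$$
and Lemma EC.2 gives $\sum_iN_i^q\le C_qn$ for every $q>0$.

For $i\in I_\zeta$ we have $\min(\mathsf d_i,1)^d\le|E\cap R_i|<\frac12$. Lemma 2(IV) then gives $\mathsf d_i^{d-1}\le C\operatorname{Per}(E;R_i)$, so that
$$\sum_{i\in I_\zeta}\mathsf d_i^{d-1}/N_i\le Cn\sigma.$$
For any $I'\subset I_\zeta$, Hölder's inequality followed by Cauchy–Schwarz yields
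$$\sum_{i\in I'}\mathsf d_i^p\le C(n\sigma)^\theta\Big(\sum_{i\in I'}N_i^{\theta/(1-\theta)}\Big)^{1-\theta}\le Cn\sigma^\theta\Big(\frac{\#I'}n\Big)^{(1-\theta)/2}.\tag{EC.3}$$
By (EC.2) and Lemma EC.3(II),
$$H_p(E)\le C\zeta^{-1}n\sigma\ell^{\kappa(p+d)}+\sum_{i\in I_\zeta}\mathsf d_i^p.\tag{EC.4}$$
Take $\zeta=\frac12$ and use $\ell\le d+\log(e/\sigma)$. We obtain $H_p(E)\le Cn\sigma^\theta$, which proves (I).

(II) Now $\sigma\to0$. The dilated radius $\bar h=Lh$ from Example 1 satisfies $d2^d\bar h^{d-1}=\sigma$. Fix $\eta\in(0,\frac12)$ and take $\zeta=\eta(2\eta)^d$.

Call $i$ *isolated* if $B(X_i,\eta)$ lies in $\Omega$ and meets no other $B(X_j,\eta)$. The expected fraction of non-isolated indices is at most $(4\eta)^d+2d\eta/L$. By Markov's inequality, for large $n$ this fraction is at most $\eta$ with probability at least $1-C\eta$. By (EC.3), non-isolated indices then contribute at most $Cn\bar h^p\eta^{(1-\theta)/2}$ to (EC.4).

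Let $i\in I_\zeta$ be isolated with $\mathsf d_i>0$. Use polar coordinates $X_i+t\omega$, where $\omega$ is uniform on $\{\|\omega\|_\infty=1\}$ and the radial volume density is $d2^dt^{d-1}$. The directions whose ray stays in $E$ for all $t<\eta$ have probability at most $\zeta/(2\eta)^d=\eta$.

Every other ray first leaves $E$ at some $t_*\in[\mathsf d_i,\eta)$. For $s<\mathsf d_i$, its segment $t_*-s\le t<t_*$ lies in $E\setminus E_s$. Therefore
$$|(E\setminus E_s)\cap B(X_i,\eta)|\ge(1-\eta)\,d2^d\,s\,(\mathsf d_i-s)^{d-1}.$$
Sum over these disjoint balls, divide by $s$, and let $s\downarrow0$. The isolated indices in $I_\zeta$ thus satisfy
$$\sum\mathsf d_i^{d-1}\le\frac{M(E)}{(1-\eta)d2^d}\le\frac{n\bar h^{d-1}}{1-\eta}.$$
By Hölder's inequality, they contribute at most $n\bar h^p(1-\eta)^{-\theta}$ to (EC.4).

The first term of (EC.4) is $o(n\bar h^p)$. So with probability at least $1-C\eta-C/n$,
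$$\sup_{M(E)\le n\sigma}\frac{H_p(E)}{n\bar h^p}\le(1-\eta)^{-\theta}+C\eta^{(1-\theta)/2}+o(1).$$
Letting $n\to\infty$ and then $\eta\downarrow0$ proves (II). □

## Appendix EC.3: Lower Bound in Theorem 2

We keep the notation of Appendix EC.2.

**Lemma EC.4.** *With probability at least $1-1/n$, for every $\sigma\in[1/L,1]$ there is an event $E$ such that $M(E)\le n\sigma$ and*
$$H_p(E)\ge c^{p+1}n\sigma\big(\log(e/\sigma)\big)^{\kappa(p+1)}\qquad\text{for all }p\ge1.$$

*Proof.* Let $\sigma_0$ be a sufficiently small constant. Example 1 handles $\sigma\ge\sigma_0$. After adjusting $c$, it suffices to treat the $O(\log n)$ values $\sigma=2^j/L<\sigma_0$ with $j\ge0$. Fix one of them.

*Step 1: Many blocks are hard to match.* Divide $\Omega$ into blocks with side $b\in[\sigma^{-1/(2d)},2\sigma^{-1/(2d)}]$ and volume $v\asymp\sigma^{-1/2}$. Put $s_0=c_1(\log(e/\sigma))^\kappa$. Call a block $Q$ containing $N$ sample points *useful* if

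- $|N-v|\le2\sqrt v$, and
- the $\mathcal W_\infty$ distance between the empirical distribution of these points and the uniform distribution on $Q$ exceeds $4s_0$.

Choose $c_1$ small, and then $\sigma_0$ small. By Chebyshev's inequality and Lemma 2(I), each block is useful with probability at least $3c_0/4$.

Moving one sample point affects at most two blocks. By McDiarmid's inequality, at least $c_0n/(2v)$ blocks are useful, except with probability $\exp(-cn/v^2)\le\exp(-c'\sqrt n)$. This permits the union bound over $\sigma$.

Divide all blocks into congruent closed cells with side $s\in[s_0,2s_0]$. Almost surely no sample point lies on a cell boundary. By decreasing $\sigma_0$, we can make $s$ exceed any given constant.

*Step 2: Each useful block contains a set of large discrepancy.* Let $Q$ be useful and $\alpha=N/v$. By Lemma 2(III), some set $H$ of sample points in $Q$ satisfies
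$$\mu(H)>\alpha|H^{2s}\cap Q|.$$
Let $F$ be the union of the cells that meet $H$. The strict inequality implies $\varnothing\ne F\ne Q$, so $a:=\operatorname{Per}(F;Q)>0$.

The set $H^{2s}$ contains $F$ and every cell of $Q$ adjacent to $F$. Each cell has $2d$ faces, so $|H^{2s}\cap Q|\ge|F|+sa/(2d)$. Since $\alpha\ge\frac12$,
$$\mu(F)-\alpha|F|\ge\frac{sa}{4d}.$$

Let $A_Q$ be whichever of $F$ and $\overline{Q\setminus F}$ has smaller volume. Lemma 2(IV) gives $|A_Q|\le Cba$. Moreover, $\mu(Q)=\alpha|Q|$ and $|\alpha-1|\le2/\sqrt v\le2/b$. Hence, for large $s$,
$$\big|\mu(A_Q)-|A_Q|\big|\ge\frac{sa}{4d}-Ca\ge\frac{sa}{8d}.$$

Let $\Sigma_Q$ be the full surface area of $A_Q$, including its faces on $\partial Q$. We claim that $\Sigma_Q\le Ca$. Consider the rows of cells in $Q$ parallel to a given axis. A row partly filled by $A_Q$ has at least one face counted in $a$, and at most two faces on $\partial Q$ perpendicular to that axis. The completely filled rows have total cross-section at most $|A_Q|/b\le Ca$. Summing over the axes proves the claim. Consequently,
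$$\big|\mu(A_Q)-|A_Q|\big|\ge c_2s\Sigma_Q,\qquad1\le\Sigma_Q\le2dv.\tag{EC.5}$$

*Step 3: Assemble the sets.* For at least $c_0n/(4v)\ge n\sigma$ useful blocks, the discrepancies in (EC.5) have the same sign. Let $\lambda=d2^d$. Since $n\sigma^{3/2}\ge n^{1/4}$, we have $2dv\le n\sigma/(2\lambda)$ for large $n$. Adding these blocks one at a time therefore produces a family with
$$\frac{n\sigma}{2\lambda}\le\Sigma:=\sum_Q\Sigma_Q\le\frac{n\sigma}\lambda.$$

Let $A$ be the union of their sets $A_Q$. Put $G=A$ if the common sign is positive, and $G=\overline{\Omega\setminus A}$ otherwise. Since $\mu(\Omega)=|\Omega|$, in both cases
$$\mu(G)-|G|\ge c_2s\Sigma.$$
The cell faces that separate $G$ from $\Omega\setminus G$ have total area at most $\Sigma$.

*Step 4: Place the excess at positive depth.* Let
$$r=s\min\{\tfrac12,\ c_2/(2\lambda)\},\qquad E=\{x\in\Omega:\operatorname{dist}(x,G)<r\}.$$
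For $x\in\Omega\setminus G$, the distance to $G$ is the distance to a nearest separating face. The $t$-neighborhood of one face has volume $2t(s+2t)^{d-1}$, whose derivative is at most $\lambda s^{d-1}$ for $t\le s/2$. Summing over the faces gives, for $0<t\le r$,
$$|\{x\in\Omega\setminus G:r-t\le\operatorname{dist}(x,G)<r\}|\le\lambda t\Sigma.$$

For $t<r$, this set contains $E\setminus E_t$, so $M(E)\le\lambda\Sigma\le n\sigma$. Taking $t=r$ gives $|E\setminus G|\le c_2s\Sigma/2$. In particular $|E|<\mu(G)\le n$, so $E\ne\Omega$. Finally, $G\subset E_t$ for all $t<r$, and therefore
$$H_p(E)\ge r^p\cdot\frac{c_2s\Sigma}2\ge c^{p+1}n\sigma\big(\log(e/\sigma)\big)^{\kappa(p+1)}.\qquad\square$$

*Proof of the lower bound in Theorem 2.* Apply Lemma EC.4 with
$$\sigma'=\min\{\sigma,\ \max(e^{-p},1/L)\}\in[1/L,\sigma].$$
Then $\sigma'\ge e^{-p}\sigma$ and $\log(e/\sigma')\ge\ell/d$. The resulting event is admissible in (EC.1) and satisfies
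$$H_p(E)\ge c^pn\sigma\ell^{\kappa(p+1)}$$
for a new constant $c>0$ depending only on $d$. Taking $p$-th roots completes the proof. □
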